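# The Value of Remote Sensing in the Canadian Traveler Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Canadian Traveler Problem (CTP), an agent crosses a weighted graph whose edges are blocked at random. It discovers a blockage only at an endpoint of the blocked edge. We ask by what factor the optimal expected travel cost can drop if the agent may also sense $j$ remote edges of its choice.

First, for independent blockages we find the exact worst-case factor over all graphs, for every $j$. It is $(5+4\sqrt2)/7$ for one sensing action and $(2-o(1))(4/3)^j$ for $j$ actions. The exponential growth requires adaptivity: sensing $j$ edges at once gains only $\Theta(j)$.

Second, we study dependent blockages. In general the worst-case factor is $\Theta(2^j)$. Under the FKG lattice condition it is again $(4/3)^j$, up to a factor $O(j^2)$.

## 1 Introduction

An agent that plans under uncertainty can often obtain a little information before acting. Consider a courier who drives through a flooded region and may call a dispatcher a few times, asking about one road in each call. The courier chooses when to call and which roads to ask about. We would like to know how much these calls can be worth.

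The standard model for such a trip is the *Canadian Traveler Problem* [11], and the calls are the remote sensing actions of Bnaya, Felner and Shimony [4]. Zarchy [14] examined the two extremes of the value of this information. The thesis proves that the value is never negative, and it measures experimentally the *value of clairvoyance*, the factor saved by knowing every edge.

This work treats the range in between. Let $C_j$ be the optimal expected travel cost with at most $j$ sensing actions, and call $C_0/C_j$ the *gain*. We obtain the following bounds on the largest possible gain. None depends on the size of the graph. The function $h_j$ is defined by recurrence (1) in Section 3.1.

| Edge statuses | Sensing | Worst-case gain |
|---|---|---|
| Independent | $j$ actions | exactly $1/h_j(1)=(2-o(1))(4/3)^j$ |
| Independent | $a$ rounds of $m$ edges | between $(1+m/4)^a$ and $2(m+1)^a$ |
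| Arbitrary | $j$ actions | between $(2^j+1)/2$ and $8\cdot2^j$ |
| FKG lattice condition | $j$ actions | between $1/h_j(1)$ and $8(j+1)(j+2)(4/3)^j$ |

A sensing action returns one bit, so one might expect a factor of 2 per action. The true factor is smaller because the two answers are not symmetric. An agent without a sensor can always behave as if the answer were "blocked". It can also bet on "open" and start over if the bet fails.

Section 2 gives the definitions and reviews earlier work. Section 3 proves the four rows of the table in order. Section 4 summarizes and lists open questions.

## 2 Background

### 2.1 The Canadian Traveler Problem

An instance consists of a finite undirected graph $G=(V,E)$, weights $w(e)\ge0$, vertices $s,t$, and a known distribution $\mu$ on $\{0,1\}^E$. A *realization* $\omega\sim\mu$ is drawn once. Edge $e$ is *open* if $\omega_e=1$ and *blocked* otherwise. We assume that an open $s$–$t$ path exists with probability 1.

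The agent starts at $s$ and stops on reaching $t$. It sees the status of all edges incident to its location, and pays $w(e)$ each time it traverses an open edge $e$. In *basic CTP* the edge statuses are independent. In *CTP with dependencies*, $\mu$ is arbitrary.

A *belief state* consists of the agent's location and the statuses seen so far. Given the agent's history, $\omega$ is distributed as $\mu$ conditioned on those statuses.

### 2.2 CTP with Sensing

The action $Sense(e)$ reveals the status of any edge $e$ and may be performed at any time. We take it to be free, so our upper bounds on the gain also hold under any sensing costs.

**Definition 2.1.** $C_j$ is the minimum expected travel cost over policies that perform at most $j$ Sense actions in every run.

Policies may be randomized, but the minimum is attained by a deterministic policy that is a finite tree. Indeed, a randomized policy is a mixture of deterministic ones, and between two new observations the agent may as well follow a simple path.

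### 2.3 Positive Dependencies

The distribution $\mu$ satisfies the *FKG lattice condition* if
$$\mu(\omega)\mu(\omega')\le\mu(\omega\vee\omega')\,\mu(\omega\wedge\omega')\qquad\text{for all }\omega,\omega'.$$
Independent edges and ferromagnetic Ising models are examples. The condition is preserved by conditioning on the statuses of some edges.

For such a distribution, the four functions theorem [1] gives $\mu(X)\mu(X')\le\mu(X\vee X')\mu(X\wedge X')$ for all sets $X,X'$ of realizations. Here $X\vee X'$ and $X\wedge X'$ are the sets of pairwise joins and meets. We identify a partial assignment of statuses with the set of realizations extending it, and use the following standard consequence.

**Lemma 2.2.** Let $\mu$ satisfy the lattice condition, and let $\mathcal A,\mathcal B$ be partial assignments of positive probability. Suppose that every edge open in $\mathcal A$ is open in $\mathcal B$, and every edge blocked in $\mathcal B$ is blocked in $\mathcal A$. Then $\mu(\omega_e=1\mid\mathcal A)\le\mu(\omega_e=1\mid\mathcal B)$ for every $e$.

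*Proof.* Write $\mathcal A_i=\mathcal A\cap\{\omega_e=i\}$, and define $\mathcal B_i$ likewise. Then $\mathcal A_1\vee\mathcal B_0\subseteq\mathcal B_1$ and $\mathcal A_1\wedge\mathcal B_0\subseteq\mathcal A_0$. Hence $\mu(\mathcal A_1)\mu(\mathcal B_0)\le\mu(\mathcal B_1)\mu(\mathcal A_0)$, which is equivalent to the claim. ∎

### 2.4 Related Work

**Sensing.** Bnaya et al. [4] solved basic CTP on disjoint paths and gave sensing heuristics based on the value of information. Fried et al. [6] proved that basic CTP is PSPACE-complete, and that CTP with sensing is NP-hard on disjoint paths. Bhaskara et al. [3] minimize the number of probes needed to identify a near-shortest route. Nguyen and Akella [10] bound the benefit of an aerial scout on adversarially blocked disjoint paths, in terms of its speed.

**Clairvoyance and advice.** With at most $k$ blocked edges there is a $(2k+1)$-competitive policy [13]. The gain is therefore at most $2k+1$ when $k$ edges are uncertain, a bound that grows with the graph. The tradeoff between travel cost and arbitrary bits of advice has been studied for treasure hunting [9].

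Sensing results can be regarded as advice, and the $2^j$ resulting policies can be combined by doubling, as in [2]. This bounds the gain by $O(2^j)$, and we include that standard argument in Section 3.3. We know of no better earlier bound in terms of $j$.

**Monotonicity.** In basic CTP, learning that an edge is blocked never lowers the optimal cost. The PAO* algorithm exploits this [5], and Zarchy [14, §3.4] proves it by simulating one policy with another. Inequality (2) below is that simulation. The idea that dependent edges can serve as sensors appears in [14, §3.1] and [6].

## 3 Theoretical Analysis of Sensing

### 3.1 Basic CTP

Define functions on $[0,1]$ by
$$h_0(u)=\frac{u}{2-u},\qquad h_j(u)=\min_{0\le p\le1}\big\{p\,h_{j-1}(pu)+(1-p)\,h_{j-1}(u)\big\}.\tag{1}$$

**Theorem 3.1.** Every instance of basic CTP satisfies $C_j\ge h_j(1)\,C_0$. For every $j$ the constant is best possible, even on series-parallel graphs. The worst-case gain is therefore
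$$\frac1{h_j(1)}=2\Big(\frac43\Big)^j\Big(1-O\big((5/6)^j\big)\Big).$$

For $j=1$ the minimum in (1) at $u=1$ is attained at $p=2-\sqrt2$. This gives a gain of $(5+4\sqrt2)/7\approx1.522$.

**Proof outline.** We eliminate the Sense actions one at a time. An agent that bets on an answer may have to walk back, so the induction uses a cost that includes a fraction of the return trip. For tightness, we build a graph in which the sensing agent searches a tree outward from $t$, while an agent without a sensor must guess where to enter the tree.

**Lemma 3.2.** Each $h_j$ is continuous and strictly increasing, and $h_j\le h_0$. For $u>0$, the minimum in (1) is attained at some $p\in(0,1)$. Moreover,
$$\frac u2\Big(\frac34\Big)^j\le h_j(u)\le\frac u2\Big(\frac34\Big)^j+\frac{u^2}2\Big(\frac58\Big)^j.$$

*Proof.* We use induction on $j$. The expression in braces in (1) is continuous in $(p,u)$ and strictly increasing in $u$, so $h_j$ is continuous and strictly increasing. The expression equals $h_{j-1}(u)$ at $p=0$ and $p=1$. When $u>0$, it is smaller at every other $p$.

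The displayed bounds hold for $j=0$. The lower bound passes from $j-1$ to $j$ because $p^2+1-p\ge3/4$. The upper bound does so by taking $p=1/2$. ∎

#### The upper bound on the gain

**Definition 3.3.** A *trail policy* is a policy without Sense actions that maintains a walk, its *trail*, from its starting vertex to its current location. The trail is initially empty. Each move either *advances*, appending an edge to the trail, or *retreats* along the last edge and deletes it from the trail.

Let $F$ be the total weight of all advances, and let $L\le F$ be the weight of the trail on arrival at $t$. For a belief state $b$ and $u\in[0,1]$, put
$$M_u(b)=\inf\mathbb E[\,2F-uL\,],$$
where the infimum is over trail policies starting from $b$.

The travel cost of a trail policy is $2F-L$. Any policy without sensing becomes a trail policy if all its moves are declared advances. Hence $M_1(b)$ is the optimal cost from $b$ without sensing.

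**Lemma 3.4.** Let $\sigma$ be a finite deterministic policy from $b$ with at most $j$ Sense actions per run and expected travel cost $S$. Then $h_j(u)M_u(b)\le uS$ for all $u\in(0,1]$.

*Proof.* We use induction on the height of $\sigma$, for all $b,j,u$ at once. At $t$ both sides are zero. We may assume that $\sigma$ never senses an edge whose status is certain.

*Case 1: the first action is a move along $e$.* Let $b'$ be the random next belief state. Advancing along $e$ and then running a trail policy from $b'$ adds $w(e)$ to both $F$ and $L$. Therefore
$$M_u(b)\le(2-u)w(e)+\mathbb E\,M_u(b').$$
Multiply by $h_j(u)$. The claim follows from $(2-u)h_j(u)\le u$ and the induction hypothesis.

*Case 2: the first action is $Sense(e)$.* Let $p\in(0,1)$ be the probability that $e$ is open. Let $b^+,b^-$ be the belief states after the answers "open" and "blocked", and let $S^+,S^-$ be the remaining expected costs of $\sigma$. Put
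$$X^+=M_{pu}(b^+),\qquad X^-=M_u(b^-).$$

Take any trail policies $\pi^+$ from $b^+$ and $\pi^-$ from $b^-$. Regard each as reading only the edges other than $e$. Their quantities $F^\pm,L^\pm$ are then defined in every realization and are independent of $\omega_e$.

The policy $\pi^-$ never traverses $e$, so it can be run from $b$. Hence
$$M_u(b)\le X^-.\tag{2}$$

Alternatively, run $\pi^+$ from $b$. If it tries to traverse $e$ and $e$ is blocked, retreat along the whole trail and run $\pi^-$, disregarding what was seen in the meantime.

When $e$ is open, this policy has $2F-uL=2F^+-uL^+$. When $e$ is blocked, it has $2F-uL\le2F^++(2F^--uL^-)$, whether or not the retreat occurs. By independence, its expected value is at most
$$\mathbb E[2F^+-puL^+]+(1-p)\,\mathbb E[2F^--uL^-].$$
Taking infima gives
$$M_u(b)\le X^++(1-p)X^-.\tag{3}$$

Write $h=h_{j-1}$. Apply the induction hypothesis at $b^+$ with parameter $pu$, and at $b^-$ with parameter $u$:
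$$
\begin{aligned}
uS&=pu\,S^++(1-p)\,uS^-\\
&\ge h(pu)X^++(1-p)h(u)X^-\\
&=h(pu)\big[X^++(1-p)X^-\big]+(1-p)\big[h(u)-h(pu)\big]X^-\\
&\ge\big[p\,h(pu)+(1-p)h(u)\big]M_u(b)\\
&\ge h_j(u)M_u(b).
\end{aligned}
$$
The fourth line uses (2), (3) and $h(u)\ge h(pu)$. ∎

Taking $u=1$ and averaging over the initial observation at $s$ gives $C_j\ge h_j(1)C_0$.

#### Tightness

**Definition 3.5.** Let $\mathcal T$ be a finite tree rooted at $t$, with a number $p_z\in(0,1)$ at each non-root node $z$. Set $u_t=1$, and $u_z=p_zu_y$ when $y$ is the parent of $z$. For an integer $n\ge2$, the instance $I(\mathcal T,n)$ contains the nodes of $\mathcal T$, a source $s$, and the following parts.

- Each node $z$, including $t$, has an *access edge* $(s,z)$. It is always open and has weight $c_z=h_0(u_z)\le1$.
- Each $z\ne t$ has a *test edge* $(z,z')$ to a new vertex $z'$. It has weight 0 and is open with probability $p_z$.
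- Each $z\ne t$, with parent $y$, has a *valve* consisting of $n^3$ new vertices $x$. The edge $(z',x)$ has weight 0 and is open with probability $n^{-2}$. The edge $(x,y)$ has weight $1/n$ and is always open.

All statuses are independent, and the graph is series-parallel. A valve is cheap to cross from $z'$, where all its uncertain edges are visible, but expensive to discover from $y$. Fried et al. [6] also impose a direction on an undirected instance, using a different gadget.

**Lemma 3.6.** In $I(\mathcal T,n)$ we have $C_0\ge n/(n+2)$.

*Proof.* Fix an optimal finite policy without sensing, and let $T$ be its travel cost.

Consider a step from a node $y$ to an unvisited vertex $x$ in the valve of a child $z$, taken while $z'$ is unvisited. Call it a *leak* if $(z',x)$ is open. Each such step costs $1/n$ and reveals an edge not seen before. There are at most $nT$ such steps, so
$$\Pr(\text{some leak})\le n^{-2}\,\mathbb E[nT]=C_0/n.\tag{4}$$
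Until the first leak, a vertex $z'$ can be reached for the first time only from $z$.

Call a move from $s$ to a node $z$ an *entry* at $z$. For the analysis only, at each entry we *expose* the test edges on the tree path from $z$ to $t$, in order, up to and including the first blocked one. The entry *succeeds* if none is blocked. We follow the run until the first successful entry or the first leak.

Call a node *dead* if its test edges toward $t$ have been exposed up to a blocked one. Before we stop, every visited node is dead. Indeed, a node is first reached either by a failed entry, or through the valve of a child that was already visited and has an open test edge. It follows that $t$ is not reached before we stop, and that every test edge seen by the agent has been exposed.

Call an entry at $z$ *fresh* if no test edge between $z$ and $t$ was exposed earlier. An entry that is not fresh fails, since every exposed edge is blocked or lies below a blocked one. Given the past observations and exposures, a fresh entry succeeds with probability $u_z$.

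Suppose that a fresh entry at $z$ fails. We claim that, until it returns to $s$ or leaks, the agent visits no tree nodes other than $z$ and its ancestors. To leave this path, it would have to cross a valve from a node $y$ on the path to $v'$, where $v$ is a child of $y$ off the path. Without a leak, $v'$ must have been visited before this entry. Then $v$ was dead and its test edge was open. So $y$ was dead, which contradicts freshness.

Unless it leaks, the agent therefore returns to $s$ by an access edge of weight at least $c_z$. Summing over the fresh entries up to the stop,
$$T\ge\sum_{\text{fresh}}c_z\big(1+\mathbf 1\{\text{the entry fails}\}\big)-\mathbf 1\{\text{some leak}\}.$$

Each summand has conditional expectation $c_z(2-u_z)=u_z$, which equals the conditional probability that the entry succeeds. The expected sum is thus the probability of stopping at a successful entry, and this is at least $1-\Pr(\text{some leak})$. By (4), $C_0\ge1-2C_0/n$. ∎

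**Lemma 3.7.** Fix $\mathcal T$. Suppose that a procedure which senses test edges finds a random node $z$ whose test edges toward $t$ are all open. Then an agent using this procedure can reach $t$ at expected cost at most $\mathbb E\,h_0(u_z)+o(1)$, as $n\to\infty$.

*Proof.* Let $d$ be the depth of $\mathcal T$. Enter at $z$ and climb to $t$, at cost at most $c_z+d/n$. The probability that some valve on the way has no open route is at most $d(1-n^{-2})^{n^3}\le de^{-n}$. In that case, walk back and take the edge $(s,t)$, at a bounded extra cost. ∎

We now choose the tree. Let $\mathcal T(0,u)$ be a single node. For $j\ge1$, let $p$ attain the minimum in (1). Obtain $\mathcal T(j,u)$ from $\mathcal T(j-1,u)$ by giving the root one more child $z$, with $p_z=p$, and making $z$ the root of a copy of $\mathcal T(j-1,pu)$.

The sensing procedure senses the test edge of this extra child. It continues in $\mathcal T(j-1,pu)$ if the edge is open, and in $\mathcal T(j-1,u)$ otherwise. Started in $\mathcal T(j,1)$, it ends after $j$ actions at a node $z$ whose test edges toward $t$ are all open. By (1), $\mathbb E\,h_0(u_z)=h_j(1)$.

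Lemmas 3.6 and 3.7 give $C_0\ge1-o(1)$ and $C_j\le h_j(1)+o(1)$. The asymptotic formula follows from Lemma 3.2, and Theorem 3.1 is proved. ∎

### 3.2 Sensing in Rounds

A *round* senses a set of at most $m$ edges simultaneously. Let $C_{a,m}$ be the optimal expected cost with at most $a$ rounds, performed at any times.

**Theorem 3.8.** Over instances of basic CTP,
$$(1+m/4)^a\le\sup\frac{C_0}{C_{a,m}}\le2(m+1)^a.$$

**Proof outline.** We replace the answers of a round by a sample from their posterior distribution, in the manner of Thompson [12]. Each failure reveals a new edge of the round, so there are at most $m$ failures. The lower bound reuses Definition 3.5.

*Proof.* Let a round sense the set $K$ in belief state $b$, and let $b'$ be the resulting belief state. We claim that
$$M_0(b)\le(m+1)\,\mathbb E\,M_0(b').\tag{5}$$

For each outcome $o$ of the round, fix a trail policy $\pi_o$ from the corresponding belief state. Let $Z(\omega)$ be the value of $2F$ when $\pi_{\omega|_K}$ is run in $\omega$.

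Without sensing, the agent makes repeated attempts. In each attempt it draws $o$ from the distribution of $\omega|_K$ given everything seen so far, and runs $\pi_o$ as though $K$ had the statuses $o$. If it tries to traverse a blocked edge of $K$, it retreats along the whole trail and begins another attempt.

By independence, the pair $(o,\omega|_{E\setminus K})$ has the same conditional distribution as $\omega$. The attempt therefore adds at most $\mathbb E[Z\mid\text{past}]$ to $2F$ in conditional expectation. A failed attempt finds a blocked edge of $K$ that was unseen when the attempt began, so there are at most $m+1$ attempts. The expected total is at most $(m+1)\mathbb EZ$, which proves (5).

Induction as in Lemma 3.4, with (5) in place of Case 2, gives $M_0(b)\le2(m+1)^aS$ for any finite policy with at most $a$ rounds and expected cost $S$. Since $M_1\le M_0$, the upper bound follows.

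For the lower bound, let $\mathcal T_0$ be a single node. Obtain $\mathcal T_a$ from $\mathcal T_{a-1}$ by giving the root $m$ more children, each the root of a copy of $\mathcal T_{a-1}$. The $i$-th new child has probability $p_i=2/(i+3)$.

Sense the test edges of these $m$ children. Continue from the child of largest index whose test edge is open, or in the original $\mathcal T_{a-1}$ if there is none. Each round multiplies the expected value of $u_z$ by $A_m$, where
$$A_0=1,\qquad A_i=p_i^2+(1-p_i)A_{i-1}.$$
If $A_{i-1}\le4/(i+3)$, then $A_i\le4(i+2)/(i+3)^2\le4/(i+4)$. Thus $A_m\le4/(m+4)$. Since $h_0(u)\le u$, Lemmas 3.6 and 3.7 finish the proof. ∎

### 3.3 CTP with Dependencies

**Theorem 3.9.** Every instance satisfies $C_0\le8\cdot2^jC_j$. For each $j\ge1$ there is an instance on disjoint paths with gain at least $(2^j+1)/2$.

**Proof outline.** The agent tries all possible strings of answers, with doubling budgets. Conversely, dependent edges can support a binary search.

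*Proof.* Write an optimal policy $\sigma$ for $C_j$ as a finite binary tree, omitting branches of probability zero. Each internal node $x$ reads one edge $e_x$ that is not read above $x$. The node is *remote* if the reading is a Sense action, and *local* if it is an observation from an endpoint. Moves are written on the branches and use only edges read as open. Let $Y=Y(\omega)$ be the travel cost of $\sigma$.

For $D>0$, the procedure $Sweep(D)$ runs $\sigma$ once for each string in $\{0,1\}^j$. It answers local nodes by looking at the edge, and remote nodes by the next bit of the string. It abandons a run and retraces its steps to $s$ if the next edge is blocked, the branch is missing, or the distance walked in this run would exceed $2^{-j}D$.

The sweep costs at most $2D$. It reaches $t$ whenever $Y\le2^{-j}D$, since one of the strings is correct.

Perform sweeps with $D=\eta,2\eta,4\eta,\dots$. The last one has $D\le\max(\eta,2^{j+1}Y)$, so the total cost is at most $4\eta+8\cdot2^jY$. Take expectations and let $\eta\to0$.

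For the lower bound, put $m=2^j-1$ and join $s$ to $t$ by the following paths.

- An always open edge of weight 1.
- For $i=1,\dots,m$, a path $s,v_i,t$. Its first edge is always open and has weight $c_i=1/(i+1)$. Its second edge has weight 0 and is open independently with probability $p_i=2/(i+2)$.
- A path consisting of an always open edge of weight 1, followed by edges $f_1,\dots,f_m$ of weight 0.

Let $J$ be the largest $i$ for which $(v_i,t)$ is open, or $0$ if there is none. Declare $f_i$ open exactly when $J\ge i$.

Binary search on the edges $f_i$ finds $J$ in $j$ actions, after which the trip costs $1/(J+1)$. We have
$$\Pr(J\le i)=\prod_{l=i+1}^m\frac l{l+2}=\frac{(i+1)(i+2)}{(m+1)(m+2)}.$$
Hence $\Pr(J=i)=2(i+1)/((m+1)(m+2))$, and $C_j\le2/(m+2)$.

Now follow a policy without sensing until it traverses an edge of weight 1 or finds some $(v_i,t)$ open. A first visit to $v_i$, together with the return if it fails, has conditional expected cost $c_i(2-p_i)=p_i$. This equals the probability that the visit stops the process. A traversal of an edge of weight 1 costs 1 and stops the process with certainty. Summing gives $C_0\ge1$, so the gain is at least $(m+2)/2$. ∎

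Every status in this example is an increasing function of independent bits. By Harris's inequality [7], any two increasing events in it are nonnegatively correlated. This weaker form of positive dependence therefore does not suffice for the next theorem.

### 3.4 CTP with Positive Dependencies

**Theorem 3.10.** If $\mu$ satisfies the FKG lattice condition, then
$$C_0\le8(j+1)(j+2)\,(4/3)^j\,C_j.$$

**Proof outline.** Lemma 3.4 does not carry over. A sensed edge may now be merely evidence about other edges, so the agent may never find out that its bet was wrong. Instead, we guess the answers at random and simulate $\sigma$ under a fixed budget. We show that if no budget makes such a trial worthwhile, then $\sigma$ itself is expensive.

*Proof.* Keep $\sigma$, $Y$ and $Sweep$ from Section 3.3. Let $\nu$ be $\mu$ conditioned on the statuses of some edges, and delete the branches of $\sigma$ that have $\nu$-probability zero. For a node $x$, let $\mathcal A_x$ be the partial assignment given by the answers above $x$. For internal nodes put
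$$p_x=\nu(e_x\text{ open}\mid\mathcal A_x),\qquad n_x=1-p_x+p_x^2\ge\tfrac34,\qquad g_x=p_x^2/n_x.$$

Let $Q$ be the distribution of a random descent in $\sigma$ that takes the "open" branch with probability $p_x$ at local nodes and $g_x$ at remote nodes. Write $Q(x)$ for the probability that it passes through $x$. Let $U(x)$ be the product of $p_y$ over the remote nodes $y$ above $x$ that are answered "open".

At a remote node, $p_x=g_xn_x/p_x$ when $p_x>0$, and $1-p_x=(1-g_x)n_x$. Every leaf $\ell$ therefore satisfies
$$\nu(\mathcal A_\ell)=\frac{Q(\ell)}{U(\ell)}\prod_{\text{remote }x\text{ above }\ell}n_x\ \ge\ \Big(\frac34\Big)^j\frac{Q(\ell)}{U(\ell)}.\tag{6}$$

**Definition 3.11.** The procedure $Trial(\nu,\beta)$ starts at $s$ and descends $\sigma$, executing its moves. It maintains a partial assignment $\mathcal B$, initially empty. On arrival at node $x$, let $\alpha=\nu(e_x\text{ open}\mid\mathcal B)$.

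- If $x$ is remote, then with probability $g_x$ answer "open" and record $e_x$ as open in $\mathcal B$. Otherwise answer "blocked" and record nothing.
- If $x$ is local, record the true status of $e_x$ in $\mathcal B$. If it is blocked, answer "blocked". If it is open, answer "open" with probability $p_x/\alpha$ and "blocked" otherwise.

The trial gives up and retraces its steps to $s$ as soon as $\nu(\mathcal B)=0$, the next move is along a blocked edge, or the distance walked would exceed $\beta$.

Throughout the trial, edges open in $\mathcal A_x$ are open in $\mathcal B$, and edges blocked in $\mathcal B$ are blocked in $\mathcal A_x$. Lemma 2.2 gives $p_x\le\alpha$, so the trial is well defined. It performs no sensing and costs at most $2\beta$. The rule at local nodes is the usual edge-by-edge monotone coupling (compare [8]).

**Lemma 3.12.** For $\omega\sim\nu$, $Trial(\nu,\beta)$ reaches $t$ with probability at least $\mathbb E_Q[U\,\mathbf 1\{Y\le\beta\}]$.

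*Proof.* Consider the nodes $x$ that $\sigma$ reaches within distance $\beta$. We show by induction on depth that
$$\Pr(\text{the trial reaches }x\text{ and }\omega\in\mathcal B)\ge Q(x)U(x).$$
This is clear at the root.

Condition on the displayed event and on the value of $\mathcal B$. So far the trial has depended on $\omega$ only through edges fixed by $\mathcal B$, so $\omega$ has distribution $\nu(\cdot\mid\mathcal B)$. Moreover, as long as $\omega\in\mathcal B$, every edge answered "open" really is open, so the moves of $\sigma$ can be executed.

At a local node, the answer is "open" with probability $\alpha\cdot p_x/\alpha=p_x$. (If $\alpha=0$, then $p_x=0$ as well.) Either answer preserves $\omega\in\mathcal B$.

At a remote node, the answer "blocked" has probability $1-g_x$ and preserves $\omega\in\mathcal B$. The probability of answering "open" and still having $\omega\in\mathcal B$ is $g_x\alpha\ge g_xp_x$.

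This completes the induction. The lemma follows by summing over the leaves with $Y\le\beta$. ∎

**Lemma 3.13.** Let $D>0$, and suppose that $Y>2^{-j}D$ with $\nu$-probability 1. Suppose also that for every $\beta\in[2^{-j}D,D]$, $Trial(\nu,\beta)$ reaches $t$ with probability at most $\beta/D$. Then
$$D\le(j+1)(4/3)^j\,\mathbb E_\nu\min(Y,D).$$

*Proof.* Put $\bar Y=\min(Y,D)$. On the remaining leaves,
$$\frac1{\bar Y}=\frac1D+\int_{2^{-j}D}^{D}\mathbf 1\{Y\le\beta\}\,\frac{d\beta}{\beta^2}.$$
By Lemma 3.12 and $U\le1$,
$$\mathbb E_Q[U/\bar Y]\le\frac1D+\int_{2^{-j}D}^D\frac{d\beta}{D\beta}\le\frac{j+1}D.$$
The Cauchy–Schwarz inequality now gives $\mathbb E_Q[\bar Y/U]\ge D/(j+1)$. By (6), $\mathbb E_\nu\bar Y\ge(3/4)^j\,\mathbb E_Q[\bar Y/U]$. ∎

We can now define the policy. It runs phases $D=\eta,2\eta,4\eta,\dots$ until it reaches $t$. Phase $D$ has two steps.

1. Perform $Sweep(D)$.
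2. Let $\nu$ be the current posterior distribution. If some $Trial(\nu,\beta)$ with $\beta\in[2^{-j}D,D]$ reaches $t$ with probability greater than $\beta/D$, perform it and repeat this step. Otherwise end the phase.

Each trial performed succeeds with conditional probability above $2^{-j}$, so step 2 ends almost surely. Each trial also costs at most $2D$ times its conditional success probability, and at most one trial succeeds. Including the sweep, the phase therefore has expected cost at most $4D$ times the probability that it is entered.

Let $q_D$ be the probability that the agent has not reached $t$ by the end of phase $D$. On that event the sweep has failed and step 2 has ended, so the posterior satisfies both hypotheses of Lemma 3.13. Averaging over these histories gives
$$Dq_D\le(j+1)(4/3)^j\,\mathbb E_\mu\big[\min(Y,D)\,\mathbf 1\{D<2^jY\}\big].$$

For fixed $Y$, the phase values $D<Y$ sum to at most $2Y$, and at most $j$ phase values lie in $[Y,2^jY)$. Hence
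$$C_0\le4\eta+\sum_D8Dq_D\le4\eta+8(j+1)(j+2)(4/3)^j\,\mathbb E_\mu Y.$$
Since $\mathbb E_\mu Y=C_j$, letting $\eta\to0$ proves the theorem. ∎

Independent edges satisfy the lattice condition, so by Theorem 3.1 the base $4/3$ cannot be improved.

## 4 Summary

### 4.1 Contributions

- In basic CTP, the worst-case gain from $j$ sensing actions is exactly $1/h_j(1)$, which is asymptotic to $2(4/3)^j$.
- With a fixed number $a$ of rounds of $m$ edges each, the worst-case gain is $\Theta(m^a)$.
- With dependencies, the growth rate per action is $4/3$ under the FKG lattice condition and $2$ in general.

These results compare optimal costs. We do not claim that the policies in the proofs can be computed efficiently.

### 4.2 Future Work

We do not know whether the factor $O(j^2)$ in Theorem 3.10 can be removed. Nor do we know the growth rate when independent edges have many possible weights and a Sense action returns the weight.

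The exact worst-case value of clairvoyance with $k$ independent uncertain edges is also left open. The paths $s,v_i,t$ of Section 3.3, together with the direct edge, show that it is at least $k/2+1$. We conjecture that it is $(1/2+o(1))k$.
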